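# One Hierarchical Clustering for Many Linkages in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for agglomerative clustering fix a linkage function and merge clusters that are approximately closest under it. We ask when one sequence of merges can do this for several linkages at once.

We answer the question for the power-mean linkages, which run from single linkage (exponent $-\infty$) through average linkage ($1$) to complete linkage ($+\infty$). Two distinct exponents admit a common constant-factor approximation in every metric space if and only if both exceed $-2$. A $(1+\epsilon)$-approximation of average linkage can be made a $(2/\epsilon+O(1))$-approximation of complete linkage, which is optimal up to the additive constant. For the shortest-path metric of any graph, we approximate all linkages with positive exponent at once in near-linear time.

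## 1 Introduction

Agglomerative clustering begins with singletons and repeatedly joins the two closest clusters. A *linkage function* specifies what closest means. The usual choices are the minimum, the average and the maximum of the distances between two clusters. To avoid quadratic running time, one accepts any merge whose linkage is within a factor $c$ of the smallest available.

Moseley, Vassilvitskii and Wang [12] brought this approach to general metrics. From a $\gamma$-approximate near neighbor structure they obtain one algorithm for single linkage, and another, with ratio about $5\gamma+4$, for average linkage. They leave complete linkage open. They also note that no fast average-linkage algorithm is known for road networks, which they handle through a Euclidean proxy for the true distances.

Their two algorithms follow the same plan: raise a threshold geometrically and merge what lies below it. This suggests asking whether different linkages still require different outputs once a constant factor is allowed. We show that single and average linkage do, that average and complete linkage do not, and we locate the boundary exactly.

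The answer also helps with computation. The algorithm of [12] measures how far each cluster spreads around its center, which is expensive in a graph. By respecting complete linkage as well, we keep every cluster compact and never need this measurement.

**Related Work** Abboud *et al.* [1] and Lavastida *et al.* [10] give subquadratic approximations of average linkage in $\ell_1$ and Euclidean spaces. The near-linear graph algorithms of [6] compute linkages from the edge weights alone, not from shortest-path distances. Distance oracles [13] supply such distances, but constant stretch costs a polynomial factor in preprocessing. We know of no earlier constant-factor approximation in near-linear time for general graph metrics.

Power-mean linkages were introduced by Fernández and Gómez [7]. The result closest to our question is by Laber and Batista [9]. They show that in exact average linkage, cluster diameters are $O(\log n)$ times the smallest average distance between clusters, and that this factor can be $\Omega(\log n/\log\log n)$. Their upper bound implies that exact average linkage is an $O(\log n)$-approximation of complete linkage. Our lower bound in Section 3 adapts their instance.

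We borrow several techniques. Our local searches use the objective of the constant Potts model, whose optimal partitions are known to have well-separated parts with no sparse internal cut [14]. Section 5 combines the ball values of Mettu and Plaxton [11], greedy removal of heavy balls as in [4], the parallel set cover method of [3], and Cohen's sketches [5].

**Our Contributions**

- Every metric has a merge order that is $(1+\epsilon)$-approximate for average linkage and $(2/\epsilon+4+2\epsilon)$-approximate for complete linkage. The second ratio cannot be lowered to $2/\epsilon-1$ (Theorem 3).
- For every $p>-2$, one merge order approximates all power-mean linkages of exponent at least $p$ within a constant. No exponent $p\le-2$ can be combined in this way with any other exponent (Theorem 8).
- For a graph with $m$ edges and aspect ratio $\Delta$, we find in time $\tilde O(m\epsilon^{-4}\log\Delta)$ a merge order that is $(32+\epsilon)$-approximate for average linkage and $16$-approximate for complete linkage (Theorem 11). This also yields complete linkage in the setting of [12] (Corollary 12).

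## 2 Preliminaries

**Linkages.** Let $(S,d)$ be a metric space on $n$ points, with all nonzero distances in $[1,\Delta]$ and $\Delta\ge2$. For nonempty $A,B\subseteq S$, define

$$M_p(A,B)=\Big(\frac1{|A||B|}\sum_{a\in A,\,b\in B}d(a,b)^p\Big)^{1/p}.$$

The cases $p=0,\pm\infty$ are defined by limits. Thus $M_{-\infty}$ is single linkage, $M_1=\operatorname{avg}$ is average linkage, and $M_\infty$ is complete linkage. We use three standard facts.

- **(F1)** $M_p(A,B)$ is nondecreasing in $p$.
- **(F2)** If $A$ and $B$ are divided into parts, then some parts $A'\subseteq A$ and $B'\subseteq B$ have $M_p(A',B')\le M_p(A,B)$.
- **(F3)** $\operatorname{avg}(A,B)\le\operatorname{avg}(A,C)+\operatorname{avg}(C,B)$, even for overlapping sets.

**Simultaneous approximation.** A *merge order* is a sequence of $n-1$ merges leading from the singletons to $S$. It is *$c$-approximate for $M_p$* if, at every step, the merged pair has $M_p$-value at most $c$ times the minimum over pairs of distinct current clusters.

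**Definition 1.** *Exponents $p,s\in[-\infty,\infty]$ are compatible if, for some constant $c$, every finite metric space has a merge order that is $c$-approximate for both $M_p$ and $M_s$.*

Our algorithms build partitions $\mathcal P_0,\mathcal P_1,\dots$, each coarsening the last, from the singletons to $\{S\}$. While one partition is being built, we call the clusters of the previous one *atoms*.

**Lemma 2.** *Suppose that for every $i$ and all distinct $A,B\in\mathcal P_i$, each cluster of $\mathcal P_{i+1}$ has diameter at most $c\,M_p(A,B)$. Then every merge order passing through these partitions is $c$-approximate for $M_s$ for all $s\ge p$.*

*Proof.* A merge made between $\mathcal P_i$ and $\mathcal P_{i+1}$ costs at most the diameter of a cluster of $\mathcal P_{i+1}$. By (F1) and (F2), any two clusters present at that time have $M_s$-value at least the smallest $M_p$-value in $\mathcal P_i$. ∎

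## 3 Warm-up: Average and Complete Linkage Together

In average linkage, a cluster can be absorbed by a much heavier neighbor, the result by a heavier one still, and so on. Each merge is cheap, but the first points end up far from the bulk of their cluster. We prevent this by planning each level before committing to its merges.

Fix $1<\lambda<\alpha=1+\epsilon$. To build $\mathcal P_i$, put $\delta=\lambda^i$ and $\delta^+=\alpha\lambda^{i-1}>\delta$. Start with each atom as its own *group*, and apply the following moves while any of them changes the groups.

1. Unite two groups whose average distance is less than $\delta$.
2. If a group $C$ properly contains an atom $X$ with $\operatorname{avg}(X,C\setminus X)>\delta^+$, split $C$ into $X$ and $C\setminus X$.
3. Run exact average linkage on the atoms of a group, stopping before any merge of cost above $\delta^+$. If several pieces remain, replace the group by these pieces.

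The final groups form $\mathcal P_i$. We assemble each one using the merges of move 3.

**Theorem 3.** *Let $\epsilon>0$.*

*(a) Every finite metric has a merge order that is $(1+\epsilon)$-approximate for average linkage and $(2/\epsilon+4+2\epsilon)$-approximate for every $M_p$ with $1\le p\le\infty$. For $\epsilon\le1/2$, ratios $1+\epsilon$ and $2/\epsilon+O(1)$ are achievable in time polynomial in $n$, $1/\epsilon$ and $\log\Delta$.*

*(b) On some finite subset of the real line, no merge order is both $(1+\epsilon)$-approximate for average linkage and $(2/\epsilon-1)$-approximate for complete linkage.*

*Proof.* (a) Let $\Psi$ be the sum of $\delta-d(a,b)$ over pairs of points in the same group but in different atoms. It starts at $0$ and never exceeds $n^2\delta$. Move 1 increases $\Psi$, and moves 2 and 3 increase it by at least $\delta^+-\delta$. So there are at most $n^2\lambda/(\alpha-\lambda)$ splits, with fewer than $n$ unions in a row.

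Since move 1 does not apply, distinct clusters of $\mathcal P_i$ have average distance at least $\lambda^i$. This also holds for $i=0$, and it forces $\mathcal P_i=\{S\}$ once $\lambda^i>\Delta$. Since move 3 does not apply, each merge leading to $\mathcal P_i$ costs at most $\alpha\lambda^{i-1}$. By (F2), the order is $\alpha$-approximate for average linkage.

Let $R_i$ be the maximum of $\operatorname{avg}(a,C)$ over $a\in C\in\mathcal P_i$, so $R_0=0$. If $a$ lies in the atom $X\subsetneq C$, then $\operatorname{avg}(a,X)\le R_{i-1}$. Since move 2 does not apply, (F3) gives $\operatorname{avg}(a,C\setminus X)\le R_{i-1}+\delta^+$. Hence $R_i\le R_{i-1}+\alpha\lambda^{i-1}$, and so $R_i\le\alpha\lambda^i/(\lambda-1)$.

By (F3), clusters of $\mathcal P_i$ have diameter at most $2R_i$. Lemma 2 now gives the ratio $2\alpha\lambda/(\lambda-1)$ for all $p\ge1$. There are finitely many merge orders, so letting $\lambda\to\alpha$ yields one with ratio $2\alpha^2/(\alpha-1)=2/\epsilon+4+2\epsilon$. For polynomial time, take $\lambda=1+\epsilon-\epsilon^2$.

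(b) Fix $\beta>1+\epsilon$. Place $2t+2$ sites on a line, with consecutive gaps
$$1,\ \beta,\ \dots,\ \beta^{t-1},\ \beta^t,\ \beta^{t-1},\ \dots,\ \beta,\ 1.$$
The $j$th site from either end, for $0\le j\le t$, holds $W^j$ points in an interval of length $1/W$. Far away, add two points at distance $\beta^{t+1}$ from each other. Take $W$ large, and consider any order that is $(1+\epsilon)$-approximate for average linkage.

The order first turns each site into a cluster. Suppose it has then joined sites $0,\dots,j$ on the left and sites $0,\dots,k$ on the right, and done nothing else. As $W\to\infty$, each of these two clusters has almost all its mass at its innermost site. The smallest average distance thus tends to $\beta^{\min(j,k)}$ and is attained only across an outermost remaining gap. Every other limiting distance is at least $\beta$ times as large.

By induction, the order works inward and joins the two halves while the distant pair is still unmerged. The complete-linkage ratio of this last merge is at least
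$$\frac{\beta^t+2(\beta^t-1)/(\beta-1)}{\beta^{t+1}}-o(1).$$
As $t\to\infty$ and $\beta\to1+\epsilon$, the fraction tends to $2/\epsilon-1/(1+\epsilon)>2/\epsilon-1$. ∎

## 4 Power-Mean Linkages

We now determine how far below $p=1$ compatibility extends. Two adjacent intervals of $L$ integers have $t$ cross pairs at distance $t$, for each $t\le L$. Their mean value of $d^p$ is therefore of order $L^{-2}\sum_{t\le L}t^{p+1}$, which is $\Theta(L^p)$ exactly when $p>-2$. We will show that no metric space has a worse threshold than the line.

**Algorithmic Structure** We want clusters of diameter at most $D$ such that, between any two of them, only about a $(t/D)^2$ fraction of the pairs lie within distance $t$. This must hold for every pair of clusters, with no dependence on $n$ or on dimension. We first obtain it for a single value of $t$, and then show that the gains multiply across levels.

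**Construction of Sparse Partitions** Consider a graph with positive integer vertex weights $w$ of total $n$. The *density* between disjoint vertex sets $U$ and $V$ is
$$\frac{1}{w(U)\,w(V)}\sum_{u\in U,\ v\in V,\ uv\in E}w(u)w(v).$$
The *hop diameter* of a vertex set is the unweighted diameter of the subgraph it induces.

**Lemma 4.** *A vertex set of hop diameter greater than $L$ can be split, in polynomial time, into two nonempty sets with density at most $64/L^2$ between them.*

*Proof.* A disconnected set has a split of density $0$. Otherwise, breadth-first search from a suitable vertex gives layers $0,\dots,\ell$ with $\ell>L$. Let $w_i$ be the fraction of the set's weight in layer $i$. Put $W_i=w_0+\dots+w_i$ and $W_{-1}=0$. For $0\le i<\ell$, the cut after layer $i$ has density at most
$$\frac{w_iw_{i+1}}{W_i(1-W_i)}.$$

Reversing the layers if necessary, at least $\ell/2$ of these cuts have $W_i\le1/2$. Since $\sum_{i<\ell}(\sqrt{W_{i+1}}-\sqrt{W_{i-1}})\le2$, one of them also has $\sqrt{W_{i+1}}-\sqrt{W_{i-1}}\le4/\ell$.

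For this cut, write $u=\sqrt{W_i}$, $x=u-\sqrt{W_{i-1}}$ and $y=\sqrt{W_{i+1}}-u$. Then $w_i\le\min(2ux,u^2)$ and $w_{i+1}=2uy+y^2$, so
$$w_iw_{i+1}\le u^2(4xy+y^2)\le2W_i(x+y)^2.$$
The density is at most $4(x+y)^2\le64/\ell^2$. ∎

**Lemma 5.** *For every integer $L\ge1$, the vertices can be partitioned into parts of hop diameter at most $L$ so that every two parts have density at most $q=128/L^2$. This takes time polynomial in $n$ and $L$.*

*Proof.* Start from singletons. Unite two parts whenever their density exceeds $q$, and split a part by Lemma 4 whenever its hop diameter exceeds $L$.

Consider the sum of $w(u)w(v)(\mathbf 1[uv\in E]-q)$ over pairs of distinct vertices in the same part. It starts at $0$ and is at most $n^2$. A union increases it, and a split increases it by at least $q/2$. So the process stops after at most $2n^2/q$ splits, with fewer than $n$ unions in a row. ∎

A long path shows that the order $1/L^2$ is best possible.

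**Formal Algorithm** Fix $L\ge12$, so that $q<1$. Put $K=2L+1$ and $D_i=K^i$. Given $\mathcal P_i$, form a graph whose vertices are its clusters, weighted by size. Join two clusters if some pair of their points is within distance $D_i$. Apply Lemma 5, and let $\mathcal P_{i+1}$ consist of the unions of the parts. Once $D_i\ge\Delta$ the graph is complete, so $\mathcal P_{i+1}=\{S\}$.

**Lemma 6.** *Clusters of $\mathcal P_i$ have diameter at most $D_i$. For distinct $A,B\in\mathcal P_i$ and $0\le j\le i$, at most a $q^{i-j}$ fraction of the pairs in $A\times B$ are within distance $D_j$.*

*Proof.* We use induction on $i$; the case $i=0$ is trivial. Two points in a cluster of $\mathcal P_{i+1}$ are linked through at most $L+1$ atoms and $L$ edges. Their distance is thus at most $(2L+1)D_i=D_{i+1}$.

Now take distinct $A,B\in\mathcal P_{i+1}$. The case $j=i+1$ is trivial. For $j\le i$, a pair within distance $D_j$ lies in adjacent atoms. By Lemma 5, adjacent atoms account for at most a $q$ fraction of $A\times B$. Within each such pair of atoms, at most a $q^{i-j}$ fraction is within distance $D_j$. ∎

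**The Obstruction** For $p\le-2$, every way of cutting an interval in two leaves too many close pairs.

**Lemma 7.** *Fix $p<s$ with $p\le-2$. As $N\to\infty$, the ratio $M_s(A,B)/M_p(A,B)$ tends to infinity uniformly over partitions of $\{1,\dots,N\}$ into nonempty sets $A,B$.*

*Proof.* Let $k=\min(|A|,|B|)$. We claim that for each $1\le j\le k$, at least $j^2$ cross pairs have distance less than $2j$. Slide a window of $2j$ consecutive integers along the interval. If some window holds exactly $j$ points of $A$, the claim follows. Otherwise, since the count changes by at most one per step, the same side has a strict majority in every window. Each of the at least $k$ points on the other side then has more than $j$ partners at distance less than $2j$, which proves the claim.

So for $h\le k^2$, the $h$th smallest cross distance is at most $2\lceil\sqrt h\rceil\le4\sqrt h$. The sum of $d^{-2}$ over cross pairs is therefore at least $\ln(k+1)/16$. Since $|A||B|\le kN$ and $k/\ln(k+1)$ is increasing,
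$$M_p(A,B)\le M_{-2}(A,B)\le\frac{4N}{\sqrt{\ln(N+1)}}.\tag{1}$$

Draw $(x,y)$ uniformly from $A\times B$. The larger side has at least $N/2$ points, so for every $\theta>0$,
$$\Pr[d(x,y)\le\theta N]\le4\theta.\tag{2}$$

By (F1) we may assume $s\le-1$. Put $a=-p$, $b=-s$ and $Z=1/d(x,y)$. Then $1\le b<a\le\infty$, $\|Z\|_a=1/M_p$ and $\|Z\|_b=1/M_s$. Split $Z$ according to the event in (2). The inequalities of Minkowski and Hölder give
$$\|Z\|_b\le(4\theta)^{1/b-1/a}\|Z\|_a+\frac1{\theta N}.$$
Dividing by $\|Z\|_a$ and using (1),
$$\frac{M_p}{M_s}\le(4\theta)^{1/b-1/a}+\frac{4}{\theta\sqrt{\ln(N+1)}}.$$
Both terms tend to zero for $\theta=(\ln(N+1))^{-1/4}$. ∎

**Theorem 8.** *Two distinct exponents are compatible if and only if both exceed $-2$. More precisely:*

*(a) For each $p>-2$ there is a constant $c_p=2^{O(1+1/(p+2))}$ such that every finite metric has a merge order that is $c_p$-approximate for all $M_s$ with $s\ge p$. For fixed $p$, it can be found in time polynomial in $n$ and $\log\Delta$.*

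*(b) If $p\le-2$ and $s>p$, then for every $c$ some finite subset of the real line has no merge order that is $c$-approximate for both $M_p$ and $M_s$.*

*Proof.* (a) We may assume $p\le-1$. Take $L=\lceil2304^{1/(p+2)}\rceil$. Since $K\le3L$, we have $qK^{-p}\le1152\,L^{-p-2}\le1/2$.

Let $A,B\in\mathcal P_i$ be distinct. All distances exceed $D_{-1}=1/K$. Group the pairs of $A\times B$ by the ranges $(D_{j-1},D_j]$ for $0\le j<i$, together with the range $(D_{i-1},\infty)$. Lemma 6 gives
$$M_p(A,B)^p\le\sum_{j=0}^iq^{i-j}D_{j-1}^{\,p}=D_{i-1}^{\,p}\sum_{h=0}^i(qK^{-p})^h\le2D_{i-1}^{\,p}.$$
Hence $M_p(A,B)\ge D_{i-1}/2$. Clusters of $\mathcal P_{i+1}$ have diameter at most $D_{i+1}$, so Lemma 2 applies with $c_p=2K^2$.

(b) Let $c\ge1$, and choose $J$ with $2^J>cN$. The instance consists of the interval $\{1,\dots,N\}$ and, for each $0\le j\le J$, a pair of points at distance $2^j$. Place these components more than $c2^J$ apart. Suppose an order is $c$-approximate for both linkages. It must complete every component before merging across components. Let $(A,B)$ be the merge that completes the interval.

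Choose the least $j$ with $2^j>cM_p(A,B)$. Then $1\le j\le J$ and $2^j\le2cM_p(A,B)$. Until $A$ and $B$ are merged, (F2) provides two current clusters with $M_p$-value at most $M_p(A,B)$. So pair $j$ cannot be merged earlier, and it is still available when $A$ and $B$ merge. This forces
$$M_s(A,B)\le c2^j\le2c^2M_p(A,B),$$
which contradicts Lemma 7 for large $N$. ∎

*Remark.* When $p\le-2$ and $s>-1$, even a common tree with a separate merge order for each linkage can fail to exist. Attach points $z,z'$ to the path $1,\dots,N$ at positions $1$ and $\lceil N/\ln^{1/12}N\rceil$, by edges of length $\ell=N/\ln^{1/3}N$. For large $N$, (1) and (F2) force a $c$-approximate order for $M_p$ to complete the path first. It then cannot merge $z$ with $z'$, because $M_p(z,\text{path})\le M_{-2}(z,\text{path})\le2\sqrt{\ell N}=o(d(z,z'))$. So in every order of the resulting tree, $z$ and $z'$ are singletons when the path is completed. By (2) that merge has $M_s=\Omega(N)$, whereas $d(z,z')=o(N)$.

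## 5 Near-Linear Time in Graph Metrics

Let $d$ be the shortest-path metric of a connected undirected graph on $S$ with $m$ positively weighted edges. We assume that $1/\epsilon$ and $\log\Delta$ are at most polynomial in $n$, and $\tilde O$ hides powers of $\log n$.

**Algorithmic Structure** Each level has a radius $r$. The *ball* of $x$ is the set of points within distance $r$ of $x$. Let $U$ be the union of the atoms not yet assigned, and give each $x\in U$ the *score*
$$g_U(x)=\sum_{a\in U}\max(r-d(x,a),0).$$
To *carve* at $x\in U$ is to remove from $U$ all atoms that meet the ball of $x$, and make their union a cluster. A carving is *$\kappa$-greedy* if, just before it, $g_U(y)\le\kappa g_U(x)$ for all $y\in U$. Greedy carving separates clusters on average without any linkage being evaluated.

**Lemma 9.** *If a $\kappa$-greedy carving at $x$ removes $A$ from $U$, then every $y\in U\setminus A$ satisfies $d(x,y)>r$ and*
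$$\frac1{|A|}\sum_{a\in A}\min(d(y,a),r)\ge\frac r{1+\kappa}.$$

*Proof.* All points of $U$ in the ball of $x$ belong to $A$, so $d(x,y)>r$. Let $T=\sum_{a\in A}\min(d(y,a),r)$. The triangle inequality gives $\max(r-d(x,a),0)\le\min(d(y,a),r)$, so $g_U(x)\le T$. Therefore $r|A|-T\le g_U(y)\le\kappa g_U(x)\le\kappa T$. ∎

**Formal Algorithm** We use two results of Cohen [5], valid for any vertex set $Z$.

- If $Z$ is ordered uniformly at random, then in expected time $\tilde O(m)$ one can find, for every vertex, the first element of $Z$ within distance $r$ of it (if any) and its distance.
- In expected time $\tilde O(m/\epsilon^2)$ one can compute, for every vertex $x$, a step function of $t$ that estimates $|\{z\in Z:d(x,z)\le t\}|$. With high probability, all estimates are within a factor $1+\epsilon$.

Taking $Z=U$ and integrating over $t\in[0,r]$ estimates all scores within a factor $1+\epsilon$.

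Given a set $Z$ of proposed centers, call a remaining atom *private* to $z$ if $z$ is the only element of $Z$ whose ball meets it. Applying the first result to a random order and to its reverse identifies all private atoms, together with their exact contributions to their centers' scores. One more application carves at a whole set of centers in random order, since each atom goes to the first center whose ball meets it.

**Algorithm 1** (one level, with $\epsilon\le1/2$)

1. Set $U\gets S$.
2. For $\tau=nr,\ nr/(1+\epsilon),\dots$, down to the first value at most $r/(1+\epsilon)$:
   - Set $H\gets U$.
   - For $k=2^{\lceil\log_2n\rceil},\dots,4,2,1$, repeat $\Theta(\epsilon^{-1}\log n)$ times:
     - Estimate all scores afresh. Delete from $H$ every vertex that has left $U$ or has estimate below $\tau$.
     - Put each vertex of $H$ into a new set $Z$ independently with probability $\epsilon/(4k)$.
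     - *Accept* $z\in Z$ if its own atom is private to it and its private atoms contribute at least $\frac{1-\epsilon}{1+\epsilon}\tau$ to its score.
     - Carve at the accepted vertices in a fresh random order.

**Lemma 10.** *Algorithm 1 runs in expected time $\tilde O(m/\epsilon^4)$. With high probability it empties $U$, and every carving is $\kappa$-greedy for $\kappa=(1+\epsilon)^3/(1-\epsilon)$.*

*Proof.* There are $O(\epsilon^{-2}\log^3n)$ iterations, each taking expected time $\tilde O(m/\epsilon^2)$. The estimates use fresh randomness, so with high probability all are accurate.

Fix $\tau$. The *degree* of a remaining atom is the number of vertices of $H\cap U$ whose ball meets it. Degrees never increase while $\tau$ is fixed. We claim that all degrees are at most $k$ when the repetitions for $k$ begin, and at most $k/2$ when they end. The first statement holds for the initial $k$, so it suffices to derive the second from the first.

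Consider an iteration with accurate estimates, and an atom $X$ whose degree exceeds $k/2$ after the deletions. Fix $z\in H$ whose ball meets $X$, and condition on $z\in Z$. Any given remaining atom meeting this ball fails to be private to $z$ with probability at most $\epsilon/4$. By Markov's inequality, such atoms contribute more than $\epsilon g_U(z)$ with probability at most $1/4$. Also $g_U(z)\ge\tau/(1+\epsilon)$. Hence, with probability at least $1-\frac14-2\cdot\frac\epsilon4\ge\frac12$, the vertex $z$ is accepted and $X$ is private to it.

These events are disjoint for different $z$. So $X$ is removed with probability at least $\frac k2\cdot\frac\epsilon{4k}\cdot\frac12=\frac\epsilon{16}$. The repetitions and a union bound prove the claim.

After $k=1$ all degrees are zero, so $H\cap U=\emptyset$. Every remaining vertex was deleted from $H$ for a low estimate. Scores only decrease, so each such vertex has score below $(1+\epsilon)\tau$. Every vertex of $U$ has score at least $r$, so $U$ is empty after the last value of $\tau$.

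The same bound for the preceding threshold shows that all scores are at most $(1+\epsilon)^2\tau$ while $\tau$ is in use. For $\tau=nr$ this is trivial. An accepted vertex keeps its private atoms, including its own, until its turn comes. At that time it lies in $U$ and has score at least $\frac{1-\epsilon}{1+\epsilon}\tau$, so its carving is $\kappa$-greedy. ∎

**Theorem 11.** *For any graph metric and $0<\epsilon\le1/2$, one can compute in expected time $\tilde O(m\epsilon^{-4}\log\Delta)$ a merge order that, with high probability, is simultaneously:*

- *$16$-approximate for complete linkage;*
- *$(32+\epsilon)$-approximate for every $M_p$ with $p\ge1$, including average linkage;*
- *$16(2+\epsilon)^{1/p}$-approximate for every $M_p$ with $0<p<1$.*

*Proof.* Build $\mathcal P_i$ from $\mathcal P_{i-1}$ by Algorithm 1 with radius $r_i=4^i$. Once $r_i\ge\Delta$, a single cluster remains. Output any merge order passing through these partitions. By induction, clusters of $\mathcal P_i$ have diameter at most $2r_i+2\cdot4r_{i-1}=4r_i$. Those of $\mathcal P_{i+1}$ therefore have diameter at most $16r_i$.

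Let $A,B\in\mathcal P_i$ be distinct, and apply Lemma 9 to the one carved first. We get $M_\infty(A,B)\ge r_i$, and the mean of $\min(d/r_i,1)$ over $A\times B$ is at least $1/(1+\kappa)$. Both statements also hold for $i=0$. For $0<p\le1$ we have $t^p\ge\min(t,1)$, so $M_p(A,B)\ge r_i(1+\kappa)^{-1/p}$. Apply Lemma 2 and rescale $\epsilon$ by a constant. ∎

**Metrics with Hashing** In the setting of [12], each radius $r$ has a locality sensitive hash family. Pairs within distance $r$ collide with probability at least $p_1$, and pairs beyond $\gamma r$ collide with probability at most $p_2$. Here $0<p_2<p_1$ are constants, and $\rho=\ln(1/p_1)/\ln(1/p_2)$. We reduce this setting to Theorem 11 through a spanner, as in [8]; see [2] for spanners built from black-box nearest neighbor search.

**Corollary 12.** *In this setting one can compute, with high probability, a merge order that is $O(\gamma)$-approximate for all $M_p$ with $1\le p\le\infty$. For fixed $\gamma$ the expected time is $\tilde O(n^{1+\rho}\log^2\Delta)$, counting each hash or distance evaluation as one step.*

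*Proof.* For each power of two $1\le r\le2\Delta$, build $O(n^\rho\log n)$ tables, each keyed by $\lceil\log_{1/p_2}n\rceil$ independent hashes. While a bucket is nonempty, pick a point $z$ in it, join $z$ to all other points still there by edges of their true lengths, and delete the points within $\gamma r$ of $z$. Each edge either deletes a point or joins a colliding pair beyond distance $\gamma r$. So each table contributes $O(n)$ edges in expectation.

With high probability, every pair $x,y$ with $r/2<d(x,y)\le r$ shares a bucket in some table. When the first of them is deleted, they have a path through $z$ of length at most $2\gamma r+d(x,y)\le(4\gamma+1)d(x,y)$. The graph metric thus lies between $d$ and $(4\gamma+1)d$, and the same comparison holds for every $M_p$. Apply Theorem 11 with $\epsilon=1/2$. ∎

## 6 Conclusion

Up to constant factors in the quality of each merge, any two power-mean linkages above $-2$ can be served by one merge order, while each linkage at or below $-2$ needs its own. For average and complete linkage the trade-off is determined up to an additive constant, and a common approximation can be found in near-linear time in every graph.

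Several quantitative questions remain. Our constant $c_p$ is large for negative $p$ and grows exponentially in $1/(p+2)$, and we do not know its true growth. The merge order in Theorem 8 depends on $p$, so it is open whether a single order gives a bounded ratio for each $p>-2$. It is also open whether near-linear time is possible for $-2<p\le0$, and how far the constant $32$ can be lowered.
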